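# Exact asymptotic risk of least squares regression by deep ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over deep ReLU networks is known to converge at the minimax rate on smooth function classes, but the known bounds leave the leading constant undetermined. This paper computes the risk up to a factor $1+o(1)$ when the target is a stationary Gaussian process with a power-law spectrum, which may be anisotropic. The networks have arbitrary real weights, width $W$, and a depth $L$ that grows subpolynomially with the sample size. The risk is an explicit function of the spectrum, the sample size and $\frac12W^2L^2\log W$. One formula covers underfitting, overfitting and the rate-optimal sizes in between, and it holds for every approximate global minimizer. As a consequence, least squares is not asymptotically efficient for any of these architectures. For targets of Brownian regularity, the best width gives $1.757\ldots$ times the Bayes risk. On a Sobolev ellipsoid, the maximal risk exceeds Pinsker's bound by at least an explicit factor, which equals $2$ when the mean smoothness is at least one.

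## 1 Introduction

The test error of a large neural network varies in a regular way with the size of the model and the number of samples [Kaplan et al., 2020, Hoffmann et al., 2022]. A basic task of learning theory is to derive this dependence. Precise answers are known for kernel, linear and random feature models with power-law spectra [Maloney et al., 2022, Bahri et al., 2024, Lin et al., 2024]. For deep networks in which all layers are fitted, the theory mostly gives orders of magnitude.

These orders are now well understood in nonparametric regression. Schmidt-Hieber [2020] and Kohler and Langer [2021] proved that least squares over ReLU networks attains the minimax rate for Hölder functions up to logarithmic factors. Suzuki and Nitanda [2021] and Yang and Fan [2026] did the same for anisotropic Besov spaces. The logarithmic factors were removed by Ou and Bölcskei [2024] for Lipschitz functions and by Nagler [2026] for Hölder balls.

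However, many estimators share the minimax rate, so the rate cannot rank them. Since Pinsker [1980], the finer criterion has been *asymptotic efficiency*, which asks for the optimal leading constant. To our knowledge, it was not known whether least squares over deep networks is efficient for some choice of architecture, or what its leading constant is. At the rate-optimal size, approximation and estimation errors have the same order, and both must be computed without losing a constant factor.

In this paper, we carry out this computation for networks whose depth tends to infinity subpolynomially, however slowly. The results are as follows.

1. Theorem 3.1 gives the test error and the training error of every approximate least squares estimator, to leading order, for Gaussian targets with power-law spectra. Corollary 3.2 turns the formula into a closed-form scaling law and finds the best network size.
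2. Corollary 3.3 gives the best approximation error for the same targets, including its constant.
3. Theorem 3.4 shows that least squares misses Pinsker's constant on Sobolev ellipsoids of every smoothness.

The proofs show that the fitted network is an optimal lossy code for the noisy data. Denoising by ideal codes was studied by Donoho [2002], who found a risk of twice the Bayes risk for stationary ergodic signals, and by Weissman and Ordentlich [2005]. Zhu and Lafferty [2018] extended Pinsker's theorem to specially designed estimators with a bit budget. Harel et al. [2024] used a memorization bound with the optimal leading term to analyze threshold networks with binary weights. Our estimator ranges over real weights, and the number of samples is polynomially larger than the number of weights. We therefore need a covering bound whose leading term does not depend on the number of samples, and a matching code that a network can decode.

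Section 2 introduces the targets and the classical benchmarks. Section 3 states the main results. Section 4 proves the required facts about networks, and Section 5 proves the risk formulas.

We write $[i:j]=\{i,\dots,j\}$, $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. Logarithms are natural and $|\cdot|$ is the Euclidean norm or the cardinality. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$ independent of $n$, whose value may vary. We write $A\asymp B$ for a two-sided bound and $A\sim B$ when $A/B\to1$.

## 2 Gaussian processes and Sobolev ellipsoids

We identify $\Omega=[0,1)^d$ with the torus. Let $\|\cdot\|$ be the norm of $L^2(\Omega)$, and let $f_k$ be the coefficient of $f$ with respect to $e_k(x)=e^{2\pi ik\cdot x}$, $k\in\mathbb Z^d$. For a smoothness vector $(s_1,\dots,s_d)\in(0,\infty)^d$, put
$$
\tilde s=\Big(\sum_j s_j^{-1}\Big)^{-1},\qquad a=2\tilde s+1,\qquad \gamma_j=\tilde s/s_j .
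$$
The dilation $t\circ\omega=(t^{\gamma_j}\omega_j)_j$ of $\mathbb R^d$ has determinant $t$. The function $\rho(\omega)=\max_j|\omega_j|^{1/\gamma_j}$ satisfies $\rho(t\circ\omega)=t\rho(\omega)$. The set $\{\rho\le t\}$ has volume $2^dt$ and, for $t\ge1$, contains $\asymp t$ lattice points.

The target $f$ is a continuous centered Gaussian process with covariance $\sum_k\lambda_ke_k(x-x')$, where $\lambda_k=\lambda_{-k}\ge0$. We assume that, for some positive continuous function $\Lambda$ on $\mathbb R^d\setminus\{0\}$,
$$
\lambda_k\sim\Lambda(k)\quad\text{as }|k|\to\infty,\qquad \Lambda(t\circ\omega)=t^{-a}\Lambda(\omega).\tag{2.1}
$$
Examples are the periodic Matérn process $\lambda_k=(1+|k|^2)^{-s-d/2}$, for which $\tilde s=s/d$, and the anisotropic process $\lambda_k=(1+\sum_j|k_j|^{s_j})^{-2-1/\tilde s}$. We observe
$$
Y_i=f(X_i)+\sigma\xi_i,\qquad i\in[1:n],
$$
where $\sigma>0$ is fixed, $X_i$ is uniform on $\Omega$, $\xi_i$ is standard normal, and $f$ and all the $X_i,\xi_i$ are independent. With $c_\Lambda$ denoting the volume of $\{\Lambda>1\}$, put
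$$
\nu=\sigma^2/n,\qquad N_n=|\{k:\lambda_k>\nu\}|\sim c_\Lambda\nu^{-1/a}.
$$

For deterministic targets, we use the Sobolev ellipsoid
$$
\mathcal E=\Big\{f:\sum_kq_k^2|f_k|^2\le1\Big\},\qquad q_k^2=1+\sum_j|k_j|^{2s_j}.
$$
Let $\mu$ solve $\nu\sum_kq_k(\mu-q_k)_+=1$. The two benchmarks are
$$
\mathcal B_n=\sum_k\frac{\nu\lambda_k}{\nu+\lambda_k},\qquad \mathcal P_n=\nu\sum_k(1-q_k/\mu)_+ .
$$
The first is a lower bound for the Bayes risk [Opper and Vivarelli, 1999]. The second is Pinsker's bound. Both have order $n^{-2\tilde s/(2\tilde s+1)}$.

**Remark 2.1.** Both benchmarks are attained in our model. Use $\lfloor\sqrt n\rfloor$ samples to form an empirical Fourier sum $f^0$ over $\rho(k)\le n^{1/4}$. Then $\mathbb E\|f^0-f\|^2\to0$, both under (2.1) and uniformly on $\mathcal E$. Add to $f^0_k$ the average of $(Y_i-f^0(X_i))\overline{e_k(X_i)}$ over the other samples. The result is unbiased for $f_k$ given $f$, with mean squared error at most $(1+o(1))\nu$. Multiplying it by $\lambda_k/(\nu+\lambda_k)$ gives risk at most $(1+o(1))\mathcal B_n$. Multiplying it by $w_k=(1-q_k/\mu)_+$ gives maximal risk on $\mathcal E$ at most $\mu^{-2}+(1+o(1))\nu\sum_kw_k^2\sim\mathcal P_n$.

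## 3 Least squares by deep neural networks

Let $\mathcal{NN}(W,L)$ be the set of real functions computed by fully connected ReLU networks with $L$ hidden layers of at most $W$ neurons each. Weights and biases are arbitrary real numbers. For a fixed $B>0$, let $\mathcal{NN}_B(W,L)$ consist of these functions clipped to $[-B,B]$. The architecture is a deterministic function of $n$, and we assume throughout that, for some $c_0>0$,
$$
L\to\infty,\qquad \log L=o(\log n),\qquad n^{c_0}\le H:=\tfrac12W^2L^2\log W\le n^{1-c_0}.\tag{3.1}
$$
In particular, $\log W\asymp\log n$. Write $\mathcal L_n(g)=n^{-1}\sum_i(Y_i-g(X_i))^2$. A *least squares estimator* is any measurable $\hat f\in\mathcal{NN}_B(W,L)$ with
$$
\mathcal L_n(\hat f)\le\inf_{g\in\mathcal{NN}_B(W,L)}\mathcal L_n(g)+o(H/n+H^{-2\tilde s}),\tag{3.2}
$$
where the tolerance is deterministic.

### 3.1 The exact risk

Define
$$
I_n(\tau)=\frac12\sum_k\log_+\frac{\nu+\lambda_k}{\nu+\tau},\qquad \tau_n=\min\{\tau\ge0:I_n(\tau)\le H\},
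$$
and
$$
\mathcal R_n=\sum_k(\lambda_k\wedge\tau_n)+2\nu\sum_k\frac{(\lambda_k-\tau_n)_+}{\nu+\lambda_k}+2\nu\big(H-I_n(0)\big)_+ .\tag{3.3}
$$

**Theorem 3.1.** *Assume (2.1) and (3.1). For every least squares estimator and every $\eta>0$,*
$$
\mathbb P\Big(\|f\|_\infty<B,\ \big|\|\hat f-f\|^2-\mathcal R_n\big|>\eta\mathcal R_n\Big)\to0 .
$$
*On the same event $\{\|f\|_\infty<B\}$,*
$$
\mathcal L_n(\hat f)-\mathcal L_n(f)=\sum_k(\lambda_k\wedge\tau_n)-2\nu\big(H-I_n(0)\big)_++o_P(\mathcal R_n).
$$

The formula changes at $H=I_n(0)$. At this point $\mathcal R_n=2\mathcal B_n$, which is the factor found by Donoho [2002] for ideal codes. Beyond it, each additional unit of $H$ is spent on the noise: it lowers the training error by $2\nu$ and raises the test error by $2\nu$.

To obtain a closed form, put
$$
\phi(T)=\int_0^T\frac{dx}{1+x^a},\qquad \phi_\infty=\frac{\pi/a}{\sin(\pi/a)},
$$
and define
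$$
\Psi(\alpha)=\begin{cases}2(1+T^{-a})\phi(T)+\dfrac{2-a}{a-1}T^{1-a},&\alpha=\dfrac a2\phi(T),\quad 0<T<\infty,\\[2mm] 2\alpha+(2-a)\phi_\infty,&\alpha\ge\dfrac a2\phi_\infty.\end{cases}
$$

**Corollary 3.2.** *Under (2.1) and (3.1), $\mathcal R_n\sim\nu N_n\Psi(H/N_n)$ and $\mathcal B_n\sim\nu N_n\phi_\infty$. Let $T_*$ be the positive solution of $2\phi(T)=T$. The function $\Psi$ has its unique minimum at $\alpha=aT_*/4$, and*
$$
\phi_\infty<\min\Psi=T_*+\frac{T_*^{1-a}}{a-1}<2\phi_\infty .
$$

For example, Brownian regularity in one dimension corresponds to $a=2$. In this case
$$
\Psi(\alpha)=\frac{2\alpha}{\sin^2(\alpha\wedge\pi/2)} .
$$
The best size solves $\tan\alpha=2\alpha$, and its risk is $1.757\ldots$ times the Bayes risk. Table 3.1 compares our result with earlier ones.

| | target | conclusion for least squares |
|---|---|---|
| Schmidt-Hieber [2020], Kohler and Langer [2021] | Hölder | minimax rate up to logarithms |
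| Suzuki and Nitanda [2021], Yang and Fan [2026] | anisotropic Besov | minimax rate up to logarithms |
| Ou and Bölcskei [2024] | Lipschitz | minimax rate |
| Nagler [2026] | Hölder | minimax rate |
| Theorem 3.1 | anisotropic Gaussian process | risk up to $1+o(1)$ at all sizes in (3.1) |
| Theorem 3.4 | anisotropic Sobolev | Pinsker's constant is not attained |

*Table 3.1: Results for least squares over deep ReLU networks. The first four rows are worst-case upper bounds for suitably chosen architectures.*

The regime of small networks gives a statement about approximation alone.

**Corollary 3.3.** *Assume (2.1), $L\to\infty$ and $\log L=o(\log W)$. On $\{\|f\|_\infty<B\}$,*
$$
H^{2\tilde s}\inf_{g\in\mathcal{NN}_B(W,L)}\|f-g\|^2\to\frac a{a-1}\Big(\frac a2\Big)^{a-1}c_\Lambda^a\quad\text{in probability}.
$$

This is the constant for the best unrestricted quantizer of $f$ with $e^H$ elements [Luschgy and Pagès, 2004]. Rate-distortion optimality of deep networks at the level of exponents was developed by Elbrächter et al. [2021].

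### 3.2 Asymptotic inefficiency

**Theorem 3.4.** *Assume (3.1). Every least squares estimator satisfies*
$$
\liminf_{n\to\infty}\ \frac1{\mathcal P_n}\sup_{f\in\mathcal E,\ \|f\|_\infty\le B/2}\mathbb E\|\hat f-f\|^2\ \ge\ \chi(\tilde s)>1,
$$
*where $\chi(s)=2$ for $s\ge1$, and*
$$
\chi(s)=\frac{1+s-2s\,((1+s)/2)^{1/s}}{1-s}\quad\text{for }0<s<1 .
$$

For instance, $\chi(1/2)=15/8$. By Remark 2.1, a Fourier shrinkage estimator has a smaller leading constant than least squares over any architecture satisfying (3.1).

We note the limits of these results. Theorem 3.4 settles the question of efficiency under (3.1), but it does not determine the worst-case constant. Bounded depth and polynomially large depth are not covered. The theorems concern global minimizers over weights of unlimited precision, and make no claim about gradient descent.

## 4 Proofs of network estimates

### 4.1 Covering numbers

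Counting activation patterns layer by layer, as in Bartlett et al. [2019], costs the logarithm of the number of points in every layer. This would change our leading constant. We avoid the loss by identifying each pattern through a small subset of the points, in the manner of Warren [1968] and Clarkson and Shor [1989].

We use two standard facts about polynomials of degree at most $\ell$ in $P$ real variables. The common zero set of any family of them has at most $(2\ell)^P$ connected components [Milnor, 1964]. Any $M\ge P$ of them produce at most $2(2eM\ell/P)^P$ vectors of strict signs [Bartlett et al., 2019, Lemma 17].

**Lemma 4.1.** *Let $W,L,q\ge2$ be integers and $x_1,\dots,x_m\in\mathbb R^d$. The restriction of $\mathcal{NN}_B(W,L)$ to these points has a cover $\mathcal G\subset[-B,B]^m$ of radius $B/q$ in the maximum norm with*
$$
\log|\mathcal G|\le\tfrac12W^2L^2\log W+CW^2L^2\log L+CW^2L\log(mqW),
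$$
*where $C$ depends only on $d$.*

*Proof.* The first $\ell$ layers have $P_\ell=(d+1)W+(\ell-1)W(W+1)$ parameters, and the network has $P=P_L+W+1$. Cut $\mathbb R$ into $q$ open intervals at the points $-B+2Bj/q$, $j\in[1:q-1]$. Call a parameter vector *regular* if, at every $x_i$, no preactivation vanishes and the unclipped output is not a cut point. Perturbing the biases shows that regular vectors are dense. The *pattern* at $x_i$ consists of the signs of the preactivations and the interval containing the output. By continuity, it suffices to count the joint patterns $(\pi_1,\dots,\pi_m)$ of regular vectors.

First consider any list of $P$ points. Once the signs in the earlier layers are fixed, the $PW$ preactivations of layer $\ell$ are polynomials of degree at most $\ell$ in $P_\ell$ variables. Hence the number of joint sign vectors on the list is at most
$$
\Pi=\prod_{\ell=1}^L2(2ePW\ell/P_\ell)^{P_\ell}.
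$$
We have $P\ell/P_\ell\le CL$ for $\ell\ge2$, and $\sum_\ell P_\ell\le\frac12W^2L^2+CWL^2$. Therefore $\log\Pi\le\frac12W^2L^2\log W+CW^2L^2\log L$.

Now consider all $m$ points. By induction over the layers, having pattern $\pi$ at $x_i$ is equivalent to at most $WL+2$ inequalities $p_{i,\pi,j}>0$, where the polynomials have degree at most $L+1$. Choose $\epsilon_{i,\pi,j}>0$ so small that, for each realized joint pattern, the set
$$
\Theta=\{p_{i,\pi_i,j}\ge\epsilon_{i,\pi_i,j}\text{ for all }i,j\}
$$
is nonempty. A polynomial map from $\mathbb R^P$ to $\mathbb R^{P+1}$ has an image of measure zero. So we may also require that no $P+1$ of the equations $p_{i,\pi,j}=\epsilon_{i,\pi,j}$ have a common solution.

Take a point of $\Theta$ whose set $E$ of active constraints is as large as possible. Then $|E|\le P$. Let $V$ be the connected component through this point of the solution set of the equations in $E$. The set $V\cap\Theta$ is closed in $V$. It is also open in $V$, because by maximality all other constraints are strict on it. Hence $V\subset\Theta$, and $(E,V)$ determines the joint pattern.

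To specify $E$, we give a list of $P$ of the points, with repetitions allowed, then their jointly realized patterns, and then at most one constraint for each entry. The number of pairs $(E,V)$ is thus at most
$$
m^P\cdot\Pi q^P\cdot(WL+3)^P\cdot(2L+2)^P .
$$
Since $P\le CW^2L$, the lemma follows. ∎

### 4.2 Representation of tables

The networks that we construct serve only to bound the training loss, so they need to be correct only on finite sets. Call a map on a finite set *elementary* if a network of depth $O(1)$ and width $O(W^{1-c})$ computes it, for some $c>0$ independent of $n$. This property is preserved by $O(1)$ compositions and by running $n^{o(1)}$ such maps, with uniform constants, in parallel. Under (3.1), the following maps are elementary.

- **(E1)** Any real function on a set of $O(W^{1-c})$ real numbers. Use piecewise linear interpolation.
- **(E2)** The floor function on a finite set of numbers of size $n^{O(1)}$. After an integer shift, remove the $O(1)$ digits in base $\lceil W^{1/2}\rceil$ one at a time. On a finite set, a step function with $b$ jumps needs one layer of $2b$ neurons.
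- **(E3)** The product of two integers of size $n^{O(1)}$. Split them into digits by (E2), and multiply digits using $2xy=(x+y)^2-x^2-y^2$ and (E1).

The next lemma is a version of bit extraction [Bartlett et al., 1998, 2019, Shen et al., 2022] whose leading constant matches Lemma 4.1.

**Lemma 4.2.** *Assume (3.1) and fix $L_0\in\mathbb N$. Let $J,A\le n^{O(1)}$ with $A\ge2$. Every table $[0:J-1]\to[0:A-1]$ is computed by a network of depth at most $L-L_0$ whose width is at most*

1. *$(1+o(1))\sqrt{2J}/L+O(W^{1-c})$, if $A\le W^{1-c'}$ for a fixed $c'>0$;*
2. *$CW\sqrt{J\log A/H}+O(W^{1-c})$ in general.*

*Proof.* (1) Put $L'=L-L_1$ for a large constant $L_1$, and $w=\lceil\sqrt{2J}/L'\rceil$. There are at least $J$ addresses $(\ell_0,\ell_1,i_0,j_0)$ with $1\le\ell_0\le\ell_1\le L'$ and $i_0,j_0\in[1:w]$. By (E1) and (E2), we can convert an index into an address by an elementary injection. For $\ell\in[1:L']$, let $M^{(\ell)}_{ji}\in[0,1)$ be the number whose successive digits in base $A$ are the entries at the addresses $(\ell,\ell,i,j),\dots,(\ell,L',i,j)$. Unused entries are zero.

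Given an address, first compute
$$
c_\ell=1\{\ell=\ell_0-1\},\qquad p_\ell=i_01\{\ell=\ell_0-1\}+j_01\{\ell=\ell_0\},\qquad \ell\in[0:L'],
$$
together with $p_\ell^2$, $\ell_1$ and $\ell_1^2$. This map is elementary, and $O(L)$ neurons carry its values through the later layers. In layers numbered $\ell=0,\dots,L'$, place the neurons
$$
m_{\ell,j}=\Big(\sum_iM^{(\ell)}_{ji}m_{\ell-1,i}+c_\ell-(p_\ell-j)^2\Big)_+,\qquad j\in[1:w],
$$
omitting the sum for $\ell=0$. The square is affine in the carried values. These neurons all vanish, except that $m_{\ell_0-1,i_0}=1$ and $m_{\ell_0,j_0}=M^{(\ell_0)}_{j_0i_0}$.

Next define
$$
z_1=\sum_jm_{1,j},\qquad b_\ell=\lfloor Az_\ell\rfloor,\qquad z_{\ell+1}=Az_\ell-b_\ell+\sum_jm_{\ell+1,j}.
$$
Each $z_\ell$ lies in a finite subset of $[0,1)$. Layer $\ell+1$ can therefore compute $b_\ell$ and copy $z_\ell$ with $2A+1$ further neurons. Since $z_{\ell_0}=M^{(\ell_0)}_{j_0i_0}$, the required entry is $b_{\ell_1}$. Carry $b_1,\dots,b_{L'}$ to the end and output $\sum_\ell(b_\ell-A(\ell-\ell_1)^2)_+$. After the elementary step, the depth is $L'+3$ and the width is $w+O(A+L)$.

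(2) If $A\le W^{1/2}$, pack $\lfloor\log W/(2\log A)\rfloor$ consecutive entries into one, apply (1), and unpack by (E1). If $A>W^{1/2}$, split each entry into $O(1)$ digits in base $\lfloor W^{1/2}\rfloor$ and apply (1) to each digit in parallel. In both cases the main term of the width is $O(\sqrt{J\log A/(L^2\log W)})$. ∎

## 5 Proofs of risk formulas

### 5.1 Normalization

In this section the eigenvalues $\lambda_k$ may depend on $n$. Put
$$
\varepsilon^2=\nu+H^{-a},\qquad u_n=\sqrt\nu/\varepsilon\in(0,1],\qquad \kappa_n(\omega)=\lambda_{[H\circ\omega]}/\varepsilon^2,
$$
where $[\cdot]$ denotes a nearest lattice point. Then $H^{-1}\sum_kF(\lambda_k/\varepsilon^2)=\int_{\mathbb R^d}F(\kappa_n)$ for $F\ge0$. Note that $n\varepsilon^2\ge\sigma^2$, and that $\varepsilon^2H$ decays polynomially in $n$. We work along a sequence of $n$ on which
$$
\lambda_k\lesssim(1+\rho(k))^{-a},\qquad u_n\to u_0,\qquad \kappa_n\to\kappa\text{ a.e.},\tag{5.1}
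$$
and we exclude the case in which both $u_0=0$ and $\kappa=0$ a.e.

The first condition gives $\kappa_n\lesssim\rho^{-a}$. Since $\log(1+\rho^{-a})$ is integrable, dominated convergence applies to the spectral integrals below. The same condition gives $\mathbb Ef(0)^2\lesssim1$ and $\mathbb E|f(x)-f(x')|^2\lesssim|x-x'|^c$ for some $c>0$. By Kolmogorov's criterion, the laws of $f$ are tight in the uniform norm.

Define
$$
I(\tau)=\frac12\int\log_+\frac{u_0^2+\kappa}{u_0^2+\tau},\qquad \tau_0=\min\{\tau\ge0:I(\tau)\le1\},
$$
with $I(0)=\infty$ if $u_0=0$. Then $D_0:=u_0^2+\tau_0>0$ and $\tau_0(1-I(\tau_0))=0$. For real $u$ near $u_0$, let
$$
F_u(x)=x\wedge\tau_0+(u^2+\tau_0)\log_+\frac{u^2+x}{u^2+\tau_0},\qquad G(u)=2(u^2+\tau_0)-\int F_u(\kappa).
$$
The function $F_u$ is increasing and concave on $[0,\infty)$, with $F_u(0)=0$. Substitution and differentiation give
$$
G(u_0)=2u_0^2(1-I(\tau_0))-\int\kappa\wedge\tau_0,\qquad G'(u_0)=4u_0(1-I(\tau_0))+2u_0\int\frac{(\kappa-\tau_0)_+}{u_0^2+\kappa},\tag{5.2}
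$$
where the last integrand is zero on $\{\kappa\le\tau_0\}$. The function $I$ is strictly decreasing where it is positive, so $\tau_n/\varepsilon^2\to\tau_0$. Since $(H-I_n(0))_+=H-I_n(\tau_n)$, it follows that
$$
\frac{\mathcal R_n}{\varepsilon^2H}\to r_0:=u_0G'(u_0)-G(u_0)>0 .\tag{5.3}
$$

For a function $g$, define its error vector and its gain by
$$
h(g)=\Big(\frac{g(X_i)-f(X_i)}{\sqrt n\,\varepsilon}\Big)_{i=1}^n,\qquad \Gamma_u(g)=2u\langle\xi,h(g)\rangle-|h(g)|^2 .
$$
Then $\mathcal L_n(f)-\mathcal L_n(g)=\varepsilon^2\Gamma_{u_n}(g)$, so $\hat f$ maximizes $\Gamma_{u_n}$ up to $o(H)$. Fix $B'<B$ and let $\mathcal A=\{\|f\|_\infty\le B'\}$. A statement in probability holds *on* $\mathcal A$ if its exceptional event, intersected with $\mathcal A$, has probability tending to zero.

**Proposition 5.1.** *Assume (3.1) and (5.1). On $\mathcal A$,*
$$
\Gamma_{u_n}(\hat f)/H\to G(u_0),\qquad \|\hat f-f\|^2/(\varepsilon^2H)\to r_0\qquad\text{in probability}.
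$$

We bound the gain from above at all nearby noise levels and from below at the true one. Differentiating in the noise level then identifies the error of $\hat f$.

### 5.2 Upper bound for the gain

The following is a Gaussian form of the converse in lossy source coding; compare Kostina and Verdú [2012].

**Lemma 5.2.** *Let $u=u(n)\to\bar u$, where $\bar u^2+\tau_0>0$, and put $D=u^2+\tau_0$. There is a random variable $Z$, a function of $(f,X,\xi)$, such that $Z\ge H\int F_{\bar u}(\kappa)-o_P(H)$ and, for every fixed $g$,*
$$
\mathbb E\Big[\exp\frac{Z+\Gamma_u(g)}{2D}\ \Big|\ X\Big]\le1 .\tag{5.4}
$$
*Moreover, $\sup_{g\in\mathcal{NN}_B(W,L)}\Gamma_u(g)\le HG(\bar u)+o_P(H)$.*

*Proof.* Condition on $X=(X_i)_i$. The vector $\theta=(f(X_i)/(\sqrt n\varepsilon))_i$ has covariance
$$
\Sigma=\varepsilon^{-2}\sum_k\lambda_k\mathbf e_k\mathbf e_k^*,\qquad \mathbf e_k=n^{-1/2}(e_k(X_i))_i .
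$$
Use a real orthonormal eigenbasis of $\Sigma$, with eigenvalues $\mu_j$. The coordinates of $y=\theta+u\xi$ are independent with variances $v_j=\mu_j+u^2$. Set $m_j=1\wedge(D/v_j)$ and
$$
Z=\sum_j\Big(m_jy_j^2-u^2\xi_j^2+D\log_+\frac{v_j}D\Big).
$$
Let $g_j$ be the coordinates of $(g(X_i)/(\sqrt n\varepsilon))_i$. Then $\Gamma_u(g)=u^2|\xi|^2-\sum_j(y_j-g_j)^2$, so the expectation in (5.4) factors over $j$. For $v_j>D$, the factor is
$$
\sqrt{v_j/D}\ \mathbb E\exp\Big(\frac{y_j^2}{2v_j}-\frac{(y_j-g_j)^2}{2D}\Big)=1 .
$$
For $v_j\le D$, it is $\exp(g_j^2(v_j-D)/(2D^2))\le1$. This proves (5.4).

We have $\mathbb E[Z\mid X]=\sum_jF_u(\mu_j)$. The random part of the $j$-th summand is the product of the Gaussian variables $\sqrt{m_j}\,y_j\pm u\xi_j$. Both have variance at most $4D$. The one with the minus sign has variance $m_j\mu_j+(1-\sqrt{m_j})^2u^2\le2\mu_j$. Splitting $\Sigma$ at $\rho(k)=H$ and using Weyl's inequality, we get
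$$
\operatorname{Var}(Z\mid X)\lesssim\sum_j(\mu_j\wedge1)\le|\{k:\rho(k)\le H\}|+\varepsilon^{-2}\sum_{\rho(k)>H}\lambda_k\lesssim H .
$$
Fix $R>0$, and let $M=O(H)$ be the number of $k$ with $\rho(k)\le RH$. By the matrix Chernoff inequality [Tropp, 2012], the Gram matrix of the corresponding $\mathbf e_k$ has smallest eigenvalue at least $1-\delta$, except with probability $Me^{-\delta^2n/(2M)}\to0$. On this event, the min-max principle and the concavity of $F_u$ give
$$
\sum_jF_u(\mu_j)\ge(1-\delta)\sum_{\rho(k)\le RH}F_u(\lambda_k/\varepsilon^2).
$$
Letting $n\to\infty$, and then $\delta\to0$ and $R\to\infty$, proves the lower bound for $Z$.

Finally, apply Lemma 4.1 to the design points with $q=n^2$. By (3.1), $\log|\mathcal G|\le(1+o(1))H$. By (5.4) and Markov's inequality,
$$
\max_{g\in\mathcal G}\Gamma_u(g)\le2DH-Z+o_P(H)\le HG(\bar u)+o_P(H).
$$
Passing to the cover changes $h(g)$ by $O(n^{-3/2})$, while $|\xi|+|h(g)|=O_P(\sqrt n)$ uniformly in $g$. It therefore changes the gain by $O_P(1/n)$. ∎

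### 5.3 Lower bound for the gain

For $t\in(0,1)$, write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies with $\rho(k)\le tH$. We encode $f_{\rm lo}$ using a small fraction of the width. The method is the multiscale expansion in piecewise polynomials, with a different precision at each level, of Siegel [2023], on the anisotropic grids of Yang and Fan [2026].

**Lemma 5.3.** *Let $\beta=1/(\tilde s+2)$. For large $n$, there is a function $g_{\rm lo}$, depending only on $f$, such that*
$$
\sup_x\big(\mathbb E|g_{\rm lo}(x)-f_{\rm lo}(x)|^p\big)^{1/p}\le C_pt^\beta H^{-\tilde s}\qquad(1\le p<\infty).
$$
*On any finite subset of $\Omega$, it agrees with a network of depth $L$ and width $Ct^{\beta/4}W+o(W)$. The constants $C$ and $C_p$ do not depend on $t$.*

*Proof.* At level $\ell\ge0$, divide the $j$-th side of $\Omega$ into $2^{\lfloor\gamma_j\ell\rfloor}$ equal intervals. These grids are nested and have at most $2^\ell$ boxes. Fix an integer $m\ge(\tilde s+1)/\min_j\gamma_j$. Let $\Pi_\ell$ be the $L^2$ projection onto piecewise polynomials of degree less than $m$. By scaling, these projections are uniformly bounded in the supremum norm. Taylor's theorem thus gives
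$$
\|e_k-\Pi_\ell e_k\|_\infty\lesssim(1\wedge2^{-\ell}\rho(k))^{\tilde s+1}.
$$
Multiplying the square by $\lambda_k$ and summing over dyadic shells of $\rho(k)$, we obtain
$$
\mathbb E|(f_{\rm lo}-\Pi_\ell f_{\rm lo})(x)|^2\lesssim2^{-2\tilde s\ell}(1\wedge tH2^{-\ell})^2 .\tag{5.5}
$$
Choose $\ell^*$ with $t^\beta H/2<2^{\ell^*}\le t^\beta H$. At this level, the right side is $O(t^{2\beta}H^{-2\tilde s})$.

On each box of level $\ell\le\ell^*$, expand $(\Pi_\ell-\Pi_{\ell-1})f_{\rm lo}$ in monomials of the local coordinates in $[0,1)^d$, with $\Pi_{-1}=0$. Each coefficient is a bounded linear combination of finitely many point values. By (5.5) and $\mathbb Ef_{\rm lo}(x)^2\lesssim1$, it has the form $2^{-\tilde s\ell}\zeta$, where $\zeta$ is centered Gaussian with bounded variance.

Put $A_\ell=\lceil(H2^{-\ell})^{\tilde s+1}\rceil$. Round $\zeta$ to the nearest point of $A_\ell^{-1}\mathbb Z\cap[-A_\ell,A_\ell]$, and round the local coordinates down to multiples of $A_\ell^{-1}$. This changes a term by at most
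$$
C2^{-\tilde s\ell}(1+\zeta^2)/A_\ell\le C(1+\zeta^2)H^{-\tilde s}\,2^\ell/H .
$$
Let $g_{\rm lo}$ be the sum of the rounded terms. Summing over $\ell\le\ell^*$ proves the moment bound.

At level $\ell$, the coefficients form $O(1)$ tables with at most $2^\ell$ entries and $2A_\ell^2+1$ possible values. Locating the box and evaluating the rounded polynomial are elementary. By Lemma 4.2(2), the level needs width at most $CW(2^\ell/H)^{1/4}+O(W^{1-c})$. Running the $O(\log n)$ levels in parallel gives the stated width. ∎

The rest of the width encodes $f_{\rm hi}$ together with the noise. No constant may be lost here, and the value at a point must be recoverable from one table entry. We use short blocks with a common decoder, as in the local coding principle of Lupanov [1965].

**Lemma 5.4.** *For each $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for every fixed $t\in(0,1)$, with probability tending to one. There is a network $g_{\rm hi}$ of depth $L$ and width at most $(1-\delta/5)W$ such that $h_{\rm hi}=((g_{\rm hi}-f_{\rm hi})(X_i)/(\sqrt n\varepsilon))_i$ satisfies*
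$$
2u_n\langle\xi,h_{\rm hi}\rangle-|h_{\rm hi}|^2\ge(G(u_0)-\eta)H,\qquad |h_{\rm hi}|^2\le CH,
$$
*and $\max_i|(g_{\rm hi}-f_{\rm hi})(X_i)|\le\eta$. The constant $C$ does not depend on $t$ or $\eta$.*

*Proof.* **Step 1: a local basis and its rates.** By (5.2) and continuity, we can choose $\tau>\tau_0$, $r^*>0$ and $\delta>0$, independently of $t$, such that
$$
I(\tau)+r^*\le1-2\delta,\qquad 2u_0^2r^*-\int\kappa\wedge\tau>G(u_0)-\eta/2 .\tag{5.6}
$$
The function $\kappa^t=\kappa1\{\rho>t\}$ is even, bounded and integrable. Define a positive operator on $L^2([0,1)^d)$ by
$$
\langle S_R\psi,\psi\rangle=\int\kappa^t(\omega/R)|\widehat\psi(\omega)|^2d\omega,
$$
where $\widehat\psi$ is the Fourier transform of $\psi$ extended by zero. Its eigenvalues $\varsigma_1\ge\varsigma_2\ge\cdots\ge0$ satisfy the Szegő limit [Kac et al., 1953]
$$
R^{-d}\sum_pF(\varsigma_p)\to\int F(\kappa^t)\qquad(R\to\infty)\tag{5.7}
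$$
whenever $F(x)=x\widetilde F(x)$ with $\widetilde F$ continuous.

We recall the argument for (5.7). After a dilation, $S_R=USU$, where $S$ is the Fourier multiplier $\kappa^t$ and $U$ is multiplication by $1_{[0,R]^d}$. The convolution kernel of $S$ is square integrable. Hence the squared Hilbert–Schmidt norms of $SU$ and $(1-U)SU$ are $O(R^d)$ and $o(R^d)$, respectively. Removing the inner factors $U$ one at a time gives $\operatorname{tr}(USU)^m=R^d\int(\kappa^t)^m+o(R^d)$ for each $m\ge1$. Polynomial approximation of $\widetilde F$ gives (5.7).

Assign the rate $r_p=\frac12\log((u_0^2+\varsigma_p)/(u_0^2+\tau))$ to each $p$ with $\varsigma_p>\tau$. Assign the rate $R^dr^*/p'$ to each of the next $p'$ indices, and discard the others. Put $v_p=u_0^2+\varsigma_p$. In the first group, $v_p(1-e^{-2r_p})=\varsigma_p-\tau$. The sum of $v_p(1-e^{-2r_p})$ over the second group has lower limit at least $2u_0^2r^*R^d$ as $p'\to\infty$. By (5.6) and (5.7), we can fix $R$ and then $p'$ so that
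$$
R^{-d}\sum_pr_p\le1-\delta,\qquad R^{-d}\sum_pv_p(1-e^{-2r_p})-\int\kappa^t>G(u_0)-\eta/2 .\tag{5.8}
$$
Approximate the finitely many retained real eigenfunctions by orthonormal step functions $\psi_p$ on a common uniform grid. Keep the rates, and redefine $v_p=u_0^2+\langle S_R\psi_p,\psi_p\rangle$. A sufficiently good approximation preserves (5.8). None of these objects depends on $n$.

**Step 2: the local coefficients.** Divide the $j$-th side of $\Omega$ into $\lfloor H^{\gamma_j}/R\rfloor$ equal intervals. This gives $J_0\sim H/R^d$ boxes $Q$. Let $\psi_{p,Q}$ be the copy of $\psi_p$ on $Q$ with unit $L^2$ norm. These functions are orthonormal, and are constant on the cells of a grid with $O(H)$ cells. Define
$$
\theta_{p,Q}=\varepsilon^{-1}\langle f_{\rm hi},\psi_{p,Q}\rangle,\qquad z_{p,Q}=n^{-1/2}\sum_i\xi_i\psi_{p,Q}(X_i),\qquad y=\theta+u_nz .
$$
By stationarity and dominated convergence, $\mathbb E\theta_{p,Q}^2\to\langle S_R\psi_p,\psi_p\rangle$ uniformly in $Q$. The covariance matrix of $\theta$ has norm at most $\sup_{\rho(k)>tH}\lambda_k/\varepsilon^2=O(1)$.

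Since $n/H\ge n^{c_0}$, with probability tending to one every cell contains $1+o(1)$ times its expected number of design points. For such a design, the empirical norm $\|\cdot\|_n$ equals $(1+o(1))\|\cdot\|$ uniformly over functions that are constant on the cells.

Let $g=\varepsilon\sum c_{p,Q}\psi_{p,Q}$ with $|c|^2=O(H)$, and let $h$ be its error vector relative to $f_{\rm hi}$. Uniformly in $c$,
$$
2u_n\langle\xi,h\rangle-|h|^2=|y|^2-|y-c|^2-H\int\kappa^t+o_P(H).\tag{5.9}
$$
To see this, expand the left side and use the following estimates.

- We have $\varepsilon^{-2}\|g\|_n^2=|c|^2+o_P(H)$ by the preceding paragraph.
- We have $\varepsilon^{-2}\mathbb Ef_{\rm hi}(x)^2=H\int\kappa^t+o(H)$. So using the empirical inner product in the definition of $\theta$ changes $\theta$ by a vector with expected squared norm $O(H^2/n)=o(H)$.
- The variable $\varepsilon^{-2}\|f_{\rm hi}\|_n^2$ has mean $H\int\kappa^t+o(H)$ and variance $O(H+H^2/n)$.
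- The term $\sum_i\xi_if_{\rm hi}(X_i)/(\sqrt n\varepsilon)$ is $O_P(\sqrt H)$.

**Step 3: quantization.** Number the boxes lexicographically and form consecutive groups of
$$
K=\Big\lfloor\frac{(1-\delta/2)\log W}{(1-\delta)R^d}\Big\rfloor
$$
boxes. Put $c=0$ on the fewer than $K$ remaining boxes. By Rogers [1963], for $K\ge9$ and $r>0$, a Euclidean ball in $\mathbb R^K$ is covered by at most $CK^{5/2}e^{Kr}$ balls whose radius is smaller by the factor $e^{-r}$. For each $p$, fix such a cover of the ball of radius $\sqrt{Kv_p}$ about the origin, with $r=r_p$. By projection, the centers may be taken inside the ball.

For each group and each $p$, let $y'\in\mathbb R^K$ be the corresponding part of $y$, and take the nearest center $c'$ as the corresponding part of $c$. Given a design as in Step 2, $y'$ is centered Gaussian. Its covariance has bounded norm and trace $K(v_p+o(1))$. Thus $\Delta=||y'|^2-Kv_p|$ has conditional expectation $o(K)$, uniformly over the groups. Since $|y'-c'|\le e^{-r_p}\sqrt{Kv_p}+\sqrt\Delta$,
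$$
|y'|^2-|y'-c'|^2\ge Kv_p(1-e^{-2r_p})-2\Delta-2\sqrt{Kv_p\Delta}.
$$
Sum over the groups and over $p$, and apply Markov's inequality to the error terms. By (5.8) and (5.9), the resulting function $g_{\rm hi}$ satisfies the first inequality of the lemma.

**Step 4: the network.** The centers chosen for one group are described by one symbol from an alphabet of size $A$, and there are $J$ groups. For large $n$,
$$
\log A\le(1-\delta/2+o(1))\log W,\qquad J\le J_0/K\le(1-\delta/2)\tfrac12W^2L^2 .
$$
At a design point, an elementary map computes the number of its group and the position of its cell within the group. Lemma 4.2(1) returns the symbol, using width $(1-\delta/4+o(1))W$. The symbol and the position determine $g_{\rm hi}$. They take $O(AK)$ joint values, so (E1) completes the network.

There are at most $A^J\le e^H$ possible step functions. A Gaussian union bound, conditional on $(f,X)$, gives $\langle\xi,h_{\rm hi}\rangle\le2\sqrt H|h_{\rm hi}|$ with probability at least $1-e^{-H}$. Hence
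$$
|h_{\rm hi}|^2\le4\sqrt H|h_{\rm hi}|+(|G(u_0)|+1)H,
$$
which proves the second inequality. Finally, $\max_i|g_{\rm hi}(X_i)|$ and $\max_i|f_{\rm hi}(X_i)|$ are both $O_P(\varepsilon\sqrt{H\log n})=o_P(1)$. ∎

We now combine the two parts. Fix $\eta<1\wedge(B-B')/2$, and take $t$ so small that the two networks fit side by side in width $W$. Let $g$ be their sum, and let $h_{\rm lo}=h(g)-h_{\rm hi}$.

By Lemma 5.3, $\mathbb E|h_{\rm lo}|^2\le Ct^{2\beta}H$. Thus $|h_{\rm lo}|^2\le t^\beta H$ except with probability $Ct^\beta$. Since $h_{\rm lo}$ is independent of $\xi$, we have $\langle\xi,h_{\rm lo}\rangle=O_P(\sqrt H)$. Lemma 5.3 with a large $p$ also gives $\max_i|(g_{\rm lo}-f_{\rm lo})(X_i)|=o_P(1)$. On $\mathcal A$, outside an event of probability $Ct^\beta+o(1)$, clipping therefore leaves the values $g(X_i)$ unchanged, and
$$
\Gamma_{u_n}(g)\ge(G(u_0)-2\eta-Ct^{\beta/2})H .
$$
As $t$ and $\eta$ can be arbitrarily small, (3.2) implies
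$$
\Gamma_{u_n}(\hat f)\ge HG(u_0)-o_P(H)\quad\text{on }\mathcal A.\tag{5.10}
$$

### 5.4 Proof of Proposition 5.1

All statements in probability in this subsection are made on $\mathcal A$.

**Step 1: the error on the design.** Lemma 5.2 with $u=u_n$ and (5.10) give $\Gamma_{u_n}(\hat f)/H\to G(u_0)$. Apply Lemma 5.2 again with $u=u_n+\delta$, for a small fixed $\delta$ of either sign, and subtract (5.10). This gives
$$
2\delta\langle\xi,h(\hat f)\rangle\le H\big(G(u_0+\delta)-G(u_0)\big)+o_P(H).
$$
Letting $\delta\to0$ from both sides shows that $2\langle\xi,h(\hat f)\rangle/H\to G'(u_0)$. Consequently,
$$
|h(\hat f)|^2/H\to u_0G'(u_0)-G(u_0)=r_0 .\tag{5.11}
$$

**Step 2: the error on new points.** A uniform deviation bound would lose a term of order $B^2H/n$, which can be as large as the risk. We use instead that, by (5.10), fitting the responses already takes up almost all of $\log|\mathcal G|$. The argument uses a paired sample, as in Steinke and Zakynthinou [2020].

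Let $X_1',\dots,X_n'$ be an independent copy of the design. Take the cover $\mathcal G$ of Lemma 4.1 on all $2n$ points with $q=n^2$, chosen as a function of the unordered pairs $\{X_i,X_i'\}$. Again $\log|\mathcal G|\le(1+o(1))H$. For a function $\ell$ on these points, put
$$
\Delta_i(\ell)=\frac{\ell(X_i)-\ell(X_i')}{n\varepsilon^2},\qquad M_b(\ell)=b\sum_i\Delta_i(\ell)-\frac{b^2}2\sum_i\Delta_i(\ell)^2 .
$$
Given the unordered pairs, the $\Delta_i(\ell)$ have independent symmetric signs. Hence $\exp M_b(\ell)$ has conditional expectation at most one for fixed $\ell$ and $b\in\mathbb R$.

Fix a small $\eta>0$. By tightness, there is a finite set $\mathcal F_0$, independent of $n$, which with probability at least $1-\eta$ contains a function $\bar f$ with $\|f-\bar f\|_\infty\le\eta$. For $(g,\bar f)\in\mathcal G\times\mathcal F_0$, define
$$
\ell_1=(g-\bar f)^21\{|g-\bar f|>2\eta\},\qquad \ell_2=(g-f)^2-\ell_1 .
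$$
When $\|f-\bar f\|_\infty\le\eta$ and $\|f\|_\infty\le B$, considering the two values of the indicator gives
$$
\ell_1^2\le64B^2(g-f)^2,\qquad \ell_2^2\le9\eta^2(g-f)^2 .\tag{5.12}
$$

The function $\ell_1$ does not involve $f$ or $\xi$. Take $Z$ and $D$ from Lemma 5.2 with $u=u_n$. Integrating first over $(f,\xi)$ by (5.4), and then over the order within the pairs, shows that
$$
\exp\Big(M_b(\ell_1)+\frac{Z+\Gamma_{u_n}(g)}{2D}\Big)
$$
has expectation at most one given the pairs. By Markov's inequality, its exponent is at most $H+o_P(H)$, simultaneously over $\mathcal G\times\mathcal F_0$ and $b=\pm\eta$. Conditioning on $f$ as well as the pairs shows in the same way that $M_{\pm1/\eta}(\ell_2)\le H+o_P(H)$ simultaneously.

Now let $g\in\mathcal G$ be closest to $\hat f$, and let $\bar f\in\mathcal F_0$ be closest to $f$. By Lemma 5.2 and (5.10),
$$
Z+\Gamma_{u_n}(g)\ge H\int F_{u_0}(\kappa)+HG(u_0)-o_P(H)=2D_0H-o_P(H).
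$$
Since $D\to D_0$, we conclude that $M_{\pm\eta}(\ell_1)\le o_P(H)$.

Let $S=|h(g)|^2$, and let $S'$ be the same quantity for the points $X_i'$. By (5.12) and $n\varepsilon^2\ge\sigma^2$,
$$
\sum_i\Delta_i(\ell_1)^2\le C(S+S'),\qquad \sum_i\Delta_i(\ell_2)^2\le C\eta^2(S+S'),
$$
where $C$ depends only on $B$ and $\sigma$. Since $S-S'=\sum_i\Delta_i(\ell_1+\ell_2)$, the bounds on $M_b$ yield
$$
|S-S'|\le C\eta(S+S')+2\eta H
$$
outside an event of probability $\eta+o(1)$. Replacing $g$ by $\hat f$ changes $S$ and $S'$ by $O(1/n)$. Since $\eta$ is arbitrary, (5.11) gives $S'/H\to r_0$ for $\hat f$.

Given $f$ and the training data, this $S'$ has mean $\bar S=\|\hat f-f\|^2/\varepsilon^2$ and variance at most $4B^2\bar S/\sigma^2$. Thus $S'-\bar S=O_P(\sqrt{\bar S})$. As $H\to\infty$, it follows that $\bar S/H\to r_0$. ∎

### 5.5 Proofs of the main results

*Proof of Theorem 3.1.* Every subsequence has a further subsequence on which $u_n$ converges to some $u_0$. Since $H^{-a}/\varepsilon^2=1-u_n^2$, condition (2.1) implies (5.1) with $\kappa=(1-u_0^2)\Lambda$. Proposition 5.1, (5.2) and (5.3) give both claims on $\{\|f\|_\infty\le B'\}$. The law of $f$ is fixed, and $\mathbb P(B'<\|f\|_\infty<B)\to0$ as $B'\uparrow B$. ∎

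*Proof of Corollary 3.2.* By homogeneity, $\Lambda$ is equimeasurable with $(x/c_\Lambda)^{-a}$ on $(0,\infty)$. Replace each sum $\sum_kF(\lambda_k)$ in the definition of $\mathcal R_n$ by $N_n\int_0^\infty F(\nu x^{-a})dx$. Since $\nu N_n^a\to c_\Lambda^a$, this leaves the limit in (5.3) unchanged along each of the subsequences above. The same replacement gives $\mathcal B_n\sim\nu N_n\phi_\infty$.

For $\tau=\nu T^{-a}$, the three integrals are
$$
\frac12\int_0^T\log\frac{1+x^{-a}}{1+T^{-a}}\,dx=\frac a2\phi(T),\qquad \int_0^\infty(x^{-a}\wedge T^{-a})\,dx=\frac{aT^{1-a}}{a-1},
$$
$$
\int_0^T\frac{x^{-a}-T^{-a}}{1+x^{-a}}\,dx=(1+T^{-a})\phi(T)-T^{1-a}.
$$
They give the first branch of $\Psi$, and their limits as $T\to\infty$ give the second.

On the first branch, $d\Psi/dT=aT^{-a-1}(T-2\phi(T))$. The ratio $\phi(T)/T$ decreases strictly from $1$ to $0$. Hence $\Psi$ decreases until $T_*$ and then increases to $2\phi_\infty$. The second branch is increasing. Substituting $\phi(T_*)=T_*/2$ gives the minimum. It exceeds $\phi_\infty$ because $(1+x^a)^{-1}<1\wedge x^{-a}$. ∎

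*Proof of Corollary 3.3.* Introduce an auxiliary sample of size $n=\lceil H^{a+1}\rceil$. Then (3.1) holds, $u_0=0$, $\kappa=\Lambda$ and $\varepsilon^2H\sim H^{-2\tilde s}$. The equation $I(\tau_0)=1$ gives $\tau_0=(ac_\Lambda/2)^a$. Thus $r_0=-G(0)=2\tau_0/(a-1)$ is the stated constant, and Theorem 3.1 gives the upper bound.

For the lower bound, choose a network $g$ with rational parameters, measurably in $f$, whose squared error is within $1/n$ of the infimum. Lemma 5.2 with $u=0$ gives $|h(g)|^2\ge r_0H-o_P(H)$. Since $(f,g)$ is independent of the design, the variance bound at the end of Section 5.4 transfers this inequality to $\|g-f\|^2/\varepsilon^2$. ∎

*Proof of Theorem 3.4.* Write $s=\tilde s$ and $M=|\{k:q_k\le\mu\}|$. The number of $k$ with $q_k\le y$ is asymptotic to a constant times $y^{1/s}$. It follows that
$$
M\asymp n^{1/a},\qquad \nu\mu^2M\asymp1,\qquad \mathcal P_n\sim\nu M\frac s{s+1}.
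$$
After passing to a subsequence, $H/M$ converges in $[0,\infty]$. Fix $\delta\in(0,1/2)$ and choose a Gaussian prior according to the limit.

- If $H/M\to\infty$, take $\lambda_k=0$. Then $u_0=1$.
- If $H/M\to0$, take $\lambda_k=cH^{-a}1\{\rho(k)\le H\}$ with a small $c>0$. Then $u_0=0$ and $\kappa=c1\{\rho\le1\}$.
- Otherwise take $\lambda_k=\nu((1-\delta)\mu/q_k-1)_+$. Then $u_0>0$.

Each prior satisfies (5.1), $\sum_kq_k^2\lambda_k\le1-\delta$ and $\max_kq_k^2\lambda_k\to0$. By Chebyshev's inequality, $f\in\mathcal E$ with probability tending to one. Dominated convergence gives $\sum_k\lambda_k\to0$, so tightness gives $\|f\|_\infty\to0$ in probability. By Proposition 5.1, the supremum in the theorem is therefore at least $(1-o(1))\mathcal R_n$, computed for this prior.

In the first two cases, $\mathcal R_n\asymp H/n+H^{-2s}$, so $\mathcal R_n/\mathcal P_n\to\infty$. In the third case, put $M'=(1-\delta)^{1/s}M$. The eigenvalue of rank $\lceil xM'\rceil$, divided by $\nu$, tends to $(x^{-s}-1)_+$. Moreover, $\tau_n/\nu\to T^{-s}-1$ for some $T\in(0,1]$. Dropping the last term of (3.3), we obtain
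$$
\liminf\frac{\mathcal R_n}{\nu M'}\ge\Phi(T):=T^{1-s}-1+\int_T^1x^{-s}dx+\frac{2s}{s+1}T .
$$
We have $\Phi'(T)=s(2/(s+1)-T^{-s})$. The minimum over $(0,1]$ is at $T=1$ if $s\ge1$, and at $T=((1+s)/2)^{1/s}<1$ if $s<1$. In both cases it equals $\chi(s)s/(s+1)$, and $\chi(s)>1$. Hence $\liminf\mathcal R_n/\mathcal P_n\ge(1-\delta)^{1/s}\chi(s)$. Letting $\delta\to0$ completes the proof. ∎
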